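# On the Optimal Input of the Gaussian Two-Hop Half-Duplex Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the two-hop half-duplex (HD) relay channel with real additive white Gaussian noise (AWGN) links is attained by a relay input with infinitely many mass points, which so far had to be located by numerical search. In this paper, we determine their asymptotic positions and probabilities for every fixed pair of signal-to-noise ratios. The positions grow geometrically with ratio $\rho=(1+2\lambda)/(1-2\lambda)$, where $\lambda$ is the Lagrange multiplier of the relay's power constraint. As a consequence, finite relay constellations approach the capacity doubly exponentially fast: $\ln\ln(1/\epsilon)/\ln\rho+O(1)$ symbols are necessary and sufficient to come within $\epsilon$ of it. Both results follow from a classification of all inputs of the real, power-constrained AWGN channel that have mass above some non-negative level and are optimal there, whatever constraints act below that level. Such an input is Gaussian, or has a single point above the level, or has an asymptotically geometric tail whose ratio belongs to an explicit discrete list. Every ratio on the list occurs.

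## I. Introduction

In a two-hop relay channel, a source reaches its destination only through a relay. If the relay is half-duplex (HD), it must be silent whenever it listens. Kramer [3] observed that the pattern of these silences can carry information, and that the channel can be treated within the framework of Cover and El Gamal [2]. Building on this, Zlatanov, Jamali, Ng, and Schober [1] reduced the capacity to separate optimizations for the two links and gave a coding scheme that achieves it.

For additive white Gaussian noise (AWGN) links, one of these optimizations remained unsolved. The relay has to maximize its mutual information under a power constraint while sending zero with a prescribed probability. Zhang, Li, and Guo [4] proved that the maximizer is unique, symmetric, and discrete, with infinitely many mass points. Their result does not locate the points. In [1], a numerical search produced equally spaced constellations with Gaussian-shaped probabilities and a gap around zero, and their optimality was left open. It was therefore not known what the optimal relay input looks like, or how many of its points are needed to evaluate or approach the capacity.

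Discreteness of optimal inputs goes back to Smith [5] and holds for broad classes of channels [6]. Quantitative results have mainly concerned peak constraints, under which the support is finite. Its size was bounded by counting zeros in [7]. The $4/3$-power law predicted in [8] was recently proved as a lower bound in [9] and in sharp form in [10], [11]; see [12] for joint peak and average power constraints. These results let the peak amplitude grow. They do not describe an infinite constellation at a fixed signal-to-noise ratio (SNR).

In this paper, we give such a description for real AWGN links. With unit noise variance, the positive mass points $x_1<x_2<\cdots$ of the optimal relay input satisfy

$$x_{k+1}=\rho x_k+\beta+o(1),\qquad \rho=\frac{1+2\lambda}{1-2\lambda}, \tag{1}$$

as $k\to\infty$. Here $\lambda\in(0,1/2)$ is the multiplier of the power constraint and $\beta$ is an explicit function of $\lambda$. The probability of $x_k$ is $\exp(-\lambda x_k^2+O(x_k))$. Thus the Gaussian shape of the probabilities seen in [1] is correct on the exponential scale, but equal spacing is suboptimal at every SNR.

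We then show that the loss of the best relay constellation of size $M$ is doubly exponentially small in $M$, and we find the leading term of its logarithm. In contrast, on the ordinary AWGN channel, and hence in conventional relaying with a fixed schedule, the loss is only exponentially small [13].

The geometric growth is not special to the HD constraint. We prove that it is the only form that a non-Gaussian optimal tail with more than one point can take, no matter what is imposed on the rest of the input. The possible ratios are indexed by an integer $j\ge0$, and the HD relay has $j=0$.

Our proof follows the input through two successive heat flows, a representation also used in [11], [12]. We trace the positivity regions of these flows, in the manner of the classical zero-counting theory for parabolic equations [14]. A pair of Laplace-transform identities then rules out densely packed tails. A Fourier identity derived from the optimality conditions plays a related role in [10].

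Section II gives the model and the optimality conditions. Section III contains the classification, and Section IV applies it to the HD relay channel. Section V discusses two examples, and Section VI concludes the paper.

## II. System Model

Logarithms are natural. The variable $N$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$. We write $\lesssim$ for an inequality that holds up to a constant factor, and $c$ for a positive constant that may change from line to line.

### A. Channel Model

The source and the relay send $X_1$ and $X_2$. The relay observes $X_1+N_1$ if $X_2=0$ and observes nothing otherwise. The destination observes $X_2+N_2$. The noises are independent and standard Gaussian. As in [1], the power constraints are $\mathbb E[X_1^2\mid X_2=0]\le S_1$ and $\mathbb E[X_2^2\mid X_2\ne0]\le S$, with $S_1,S>0$.

Write $X=X_2$, $Y=X+N$, and $I(\mu)=I(X;Y)$ for $X\sim\mu$. Let $C_1=\frac12\ln(1+S_1)$. By [1, Theorem 1 and Corollary 2], the capacity is

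$$C=\max_{\mu:\ \mathbb EX^2\le S\Pr\{X\ne0\}}\ \min\big\{C_1\Pr\{X=0\},\ I(\mu)\big\}. \tag{2}$$

Let $C_M$ be the supremum in (2) over laws with at most $M$ non-zero mass points. Their positions and probabilities are free, and symmetry is not required.

We use the following result [4, Theorem 1]. For $0<q<1$ and $E>0$, there is a unique maximizer of $I(\mu)$ subject to $\Pr\{X=0\}\ge q$ and $\mathbb EX^2\le E$. It is symmetric and has second moment $E$. It is discrete with infinitely many mass points, finitely many in each bounded interval.

The mass of this maximizer at zero is exactly $q$, since otherwise a small admixture of $\mathcal N(0,E)$ would be feasible and better. Let $J(q)$ be the maximal value for $E=(1-q)S$. The function $J$ is positive and concave, tends to zero as $q\to1$, and is strictly decreasing by uniqueness. Hence $C_1q=J(q)$ has exactly one solution $q\in(0,1)$. The corresponding law $\mu^*$ is the unique maximizer in (2).

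### B. Inputs That Are Optimal Above a Level

**Definition 1.** Let $A\ge0$, and let $\mu$ be a law with finite second moment and $\mu((A,\infty))>0$. We call $\mu$ *optimal above $A$* if $I(\tilde\mu)\le I(\mu)$ for every law $\tilde\mu$ that coincides with $\mu$ on $(-\infty,A]$ and has no larger second moment.

This covers every maximizer with mass above $A$ under a power constraint and arbitrary further constraints on the restriction of the law to $(-\infty,A]$. In particular, $\mu^*$ is optimal above $0$.

### C. Mutual Information and Optimality Conditions

Let $p=\varphi*\mu$ be the output density, and let $d(x)=D(\varphi(\cdot-x)\,\|\,p)$. Jensen's inequality gives $|\ln p(y)|\lesssim1+y^2$. For $\lambda>0$ and a positive multiple $g$ of $e^{-\lambda y^2}$, define

$$\ell(y)=\ln\frac{p(y)}{g(y)},\qquad f(x)=\mathbb E\,\ell(x+N). \tag{3}$$

The function $f$ is real analytic. Moreover, $d(x)=c_1+\lambda x^2-f(x)$, where the constant $c_1$ can be given any value by scaling $g$. If $\tilde\mu$ has finite second moment and output density $\tilde p$, then $I(\tilde\mu)=\int d\,\mathrm d\tilde\mu-D(\tilde p\|p)$. Therefore

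$$I(\tilde\mu)-I(\mu)=\int(\lambda x^2-f)\,\mathrm d(\tilde\mu-\mu)-D(\tilde p\|p). \tag{4}$$

The next lemma is the usual Kuhn–Tucker condition, cf. [4], [5].

**Lemma 1.** A law $\mu$ with finite second moment and $\mu((A,\infty))>0$ is optimal above $A$ if and only if, for some $\lambda>0$ and some $g$ as above,

$$f\ge0\ \text{ on }(A,\infty),\qquad f=0\ \text{ on }\operatorname{supp}\mu\cap(A,\infty). \tag{5}$$

*Proof:* Sufficiency follows from (4). For necessity, let $\mu_+$ be the restriction of $\mu$ to $(A,\infty)$. Denote its mass by $m$ and its second moment by $v>mA^2$. For $u>mA^2$, let $V(u)$ be the supremum of the integral of $d$ over measures on $(A,\infty)$ with mass $m$ and second moment at most $u$.

For any competitor $\tilde\mu$, we have $D((1-t)p+t\tilde p\,\|\,p)=o(t)$ as $t\downarrow0$, because $D(\tilde p\|p)<\infty$. Optimality therefore gives $V(v)=\int d\,\mathrm d\mu_+$. The function $V$ is finite, concave, and non-decreasing, so it has a supergradient $\lambda\ge0$ at $v$. Testing with point masses gives

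$$d(x)-\lambda x^2\le\frac1m\int(d(u)-\lambda u^2)\,\mathrm d\mu_+(u)=:c_1,\qquad x>A.$$

Equality must hold $\mu_+$-almost everywhere, and hence at all support points above $A$. Finally, $\lambda>0$ because $d(x)\to\infty$ as $x\to\infty$. ∎

We call $\lambda$ the *multiplier*. It is unique if the support has at least two points above $A$. Put $a=1-2\lambda$ and

$$\Psi(y)=\ell(y)+\frac{ay^2}{2}=c_0+\ln\int e^{xy-x^2/2}\,\mathrm d\mu(x), \tag{6}$$

where $c_0$ is a constant. Then $\Psi'(y)=\mathbb E[X\mid Y=y]$ and $\Psi''(y)=\operatorname{Var}(X\mid Y=y)$. Also, $f'(x)=\mathbb E\Psi'(x+N)-ax$ and $f''(x)=\mathbb E\Psi''(x+N)-a$.

**Lemma 2.** Let $\mu$ be any law with finite second moment. If $\operatorname{dist}(ax,\operatorname{supp}\mu)\ge3$ for all $x$ in an interval, then $f$ has at most one critical point in that interval. Such a point minimizes $f$ over the interval.

*Proof:* Let $f'(x)=0$ and $v=\mathbb E\Psi''(x+N)$. Draw $X'$ from the conditional law of $X$ at the output value $x+N$. Then $\mathbb EX'=ax$. The Gaussian inequality $\mathbb E|h(N)-\mathbb Eh(N)|\le\sqrt{\pi/2}\,\mathbb E|h'(N)|$ from [15] yields

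$$3\le\mathbb E|X'-\Psi'(x+N)|+\mathbb E|\Psi'(x+N)-ax|\le\sqrt v+\sqrt{\pi/2}\,v.$$

Hence $v>1>a$, so $f''(x)>0$. Every critical point is thus a strict local minimum, which proves both claims. ∎

## III. Classification of Optimal Tails

### A. The Classification

For $0<a<1$ and an integer $j\ge0$, let $\rho_j>1$ be the positive root of

$$a\rho^{\,j}(1+\rho)=2. \tag{7}$$

**Theorem 1.** Let $\mu$ be optimal above $A$, with multiplier $\lambda$ and $a=1-2\lambda$. Exactly one of the following holds.

1. The law $\mu$ is zero-mean Gaussian.
2. The support of $\mu$ above $A$ is a single point.
3. We have $\lambda<1/2$, and the support above $A$ is an unbounded sequence $x_1<x_2<\cdots$. For some integer $j\ge0$, these points and their probabilities $w_k$ satisfy

$$\frac{x_{k+1}}{x_k}\to\rho_j,\qquad \frac{\ln w_k}{x_k^2}\to-\frac{a\rho_j^{2j+1}-1}{2}. \tag{8}$$

Conversely, every pair $\lambda\in(0,1/2)$, $j\ge0$ occurs in case 3 for some $A$ and $\mu$.

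We first dispose of the easy cases. Suppose that the support has at least two points above $A$. Both are local minima of $f$, so $f$ is not strictly convex, and hence $a>0$. If $f\equiv0$, then $\ell\equiv0$ by completeness of the Gaussian location family, and case 1 holds. Otherwise the zeros of $f$ are isolated. The support cannot be bounded above, since $\Psi$ would then grow at most linearly at $+\infty$ and $f$ would tend to $-\infty$.

For the rest of this section, we may therefore assume that $0<a<1$, that $f\not\equiv0$, and that the support above $A$ is a sequence $x_k\uparrow\infty$. We call $(x_k,x_{k+1})$ the $k$-th *gap*. Put $s=a/(1-a)$. Then $g=\varphi*\gamma$, where $\gamma(x)$ is a positive multiple of $e^{-x^2/(2s)}$. We also write $\gamma$ for the measure with this density.

### B. Scaling Limits

The functions $t\mapsto R^{-2}\Psi(Rt)$, $R\ge1$, are convex and locally uniformly bounded. Hence every sequence $R\to\infty$ has a subsequence along which they converge locally uniformly to a convex function $\psi$ with $\psi(0)=0$. Along a further subsequence, the sets $R^{-1}\operatorname{supp}\mu$ converge in the sense of Kuratowski to a closed set $\Lambda$. We call $(\psi,\Lambda)$ a *scaling limit*. Both $R^{-2}\ell(Rt)$ and $R^{-2}f(Rt)$ converge locally uniformly to

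$$F(t)=\psi(t)-at^2/2.$$

**Lemma 3.**

(a) In every scaling limit, $F\ge0$ on $[0,\infty)$ and $F=0$ on $\Lambda\cap[0,\infty)$. At a zero $t>0$ of $F$, we have $\psi'_-(t)\le at\le\psi'_+(t)$.

(b) If $\psi$ is differentiable at $t$, the conditional law of $X/R$ given $Y=Rt$ converges to the point mass at $\psi'(t)$. All one-sided derivatives of $\psi$ belong to $\Lambda$.

(c) The ratios $x_{k+1}/x_k$ are bounded.

(d) If $f(x)=o(x^2)$ as $x\to+\infty$, then $\ell(y)=o(y^2)$ as $y\to+\infty$, $x_{k+1}/x_k\to1$, and

$$\mu([x,x+1])\le\exp\Big(-\frac{x^2}{2s}+o(x^2)\Big),\qquad x\to+\infty. \tag{9}$$

*Proof:* Part (a) follows from (5). For (b), fix $\eta>0$. Chernoff's bound gives

$$\Pr\{X/R\ge\psi'(t)+\eta\mid Y=Rt\}\le\exp\big(\Psi(Rt+Rh)-\Psi(Rt)-R^2h(\psi'(t)+\eta)\big).$$

For small fixed $h>0$, this tends to zero. The lower tail is handled in the same way. Thus $\psi'(t)\in\Lambda$, and the claim for one-sided derivatives follows because $\Lambda$ is closed.

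If (c) fails, the choice $R=x_{k+1}$ produces a limit with $1\in\Lambda$ and $\Lambda\cap(0,1)=\emptyset$. By (a), the slopes of $\psi$ on $(0,1)$ are at most $a$. By (b), they are then non-positive. This contradicts $\psi(1)=a/2$.

In (d), every limit has $\psi(t)=at^2/2$ for $t\ge0$, so $\Lambda\supset[0,\infty)$. This gives the first two claims. For (9), take $y=x/a$ in $\mu([x,x+1])\,e^{xy-(x+1)^2/2}\lesssim e^{\Psi(y)}$. ∎

### C. Two Properties of the Function $f$

The first property assigns to each gap a part of the input that bounds $f$ on that gap. The assignment preserves order.

**Lemma 4.** There are sets $B_k\subset\mathbb R$ such that, for $z\in[x_k,x_{k+1}]$,

$$f(z)\le\mathbb E\ln\Big(1+e^{\Psi_k(z+N)-a(z+N)^2/2}\Big), \tag{10}$$

where $\Psi_k$ is the last expression in (6) with the integral restricted to $B_k$. Moreover, one of the following holds.

(a) $B_k=(-\infty,A]$ for all $k$.

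(b) For all large $k$, $B_k=\{x_i:i\in I_k\}$, where the index sets $I_k$ are non-empty and $\max I_k<\min I_{k+1}$.

For $\mu=\mu^*$ and $A=0$, alternative (b) holds with $\min I_k\ge k$.

*Proof:* See Appendix A. ∎

**Lemma 5.** There is no $c>0$ such that $f(x)\le e^{-cx^2}$ for all large $x$.

*Proof:* See Appendix B. ∎

### D. Proof of Theorem 1

*Step 1: The function $f$ is not $o(x^2)$.* Using $\ln(1+u)\le u$ in (10) and evaluating the Gaussian integral, we obtain

$$f(z)\lesssim\int_{B_k}\exp\Big(\frac{2xz-ax^2-az^2}{2(1+a)}\Big)\mathrm d\mu(x),\qquad z\in[x_k,x_{k+1}]. \tag{11}$$

Under alternative (a) of Lemma 4, this is at most $e^{-cz^2}$ for large $z$, contrary to Lemma 5. Hence (b) holds. Put $m_k=\min I_k$. The sequence $k-m_k$ is eventually non-increasing, and so it is bounded above.

Suppose that $f(x)=o(x^2)$. Then $x_{k+1}/x_k\to1$, so for large $k$ all points of $B_k$ are at least $(1+a)z/2$. Adding $-x^2/(2s)$ to the exponent in (11) gives

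$$-\frac{(x-az)^2}{2a(1+a)}.$$

For $x\ge(1+a)z/2$, this is at most $-cx^2$. Summing over unit intervals with (9) again gives $f(z)\le e^{-cz^2}$, a contradiction. Therefore $\limsup_{x\to\infty}f(x)/x^2>0$.

*Step 2: Each distant gap is governed by one mass point.* Take a scaling limit and a connected component $(t_1,t_2)$ of $\{t>0:F(t)>0\}$. For large $R$, any compact subinterval, dilated by $R$, lies in a single gap. Let $k=k(R)$ be the index of this gap. By Lemma 3(c), $0<t_1<t_2<\infty$.

Fix $t\in(t_1,t_2)$ and a small $\eta>0$, and apply (10) at $z=R(t-\eta)$. The event $|N|>\eta R$ contributes $o(1)$, because $\Psi_k\le\Psi$. Since $\Psi_k$ is increasing,

$$0<F(t-\eta)\le\Big[\liminf R^{-2}\Psi_k(Rt)-\frac a2(t-2\eta)^2\Big]^+.$$

Letting $\eta\to0$ and using $\Psi_k\le\Psi$ once more, we find

$$R^{-2}\Psi_k(Rt)\to\psi(t),\qquad t_1<t<t_2. \tag{12}$$

All slopes of $\Psi_k$ are at least $x_{m_k}$, while those of $\psi$ on $(t_1,t_2)$ are at most $at_2$. Thus

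$$\limsup x_{m_k}/R\le at_2<t_2\le\liminf x_{k+1}/R,$$

and so $m_k\le k$ for large $R$.

By Step 1, some scaling limit has such a component. The integers $k-m_k$ are therefore non-negative infinitely often, and they are eventually equal to a constant $j\ge0$. Since $\max I_k<m_{k+1}=m_k+1$, we conclude that $I_k=\{k-j\}$ for all large $k$.

Consequently, $\Psi_k$ is affine. By (12), in every scaling limit and on every component $(t_1,t_2)$, the graph of $\psi$ is a chord of the parabola $at^2/2$. Its slope is

$$\sigma=\frac{a(t_1+t_2)}2=\lim\frac{x_{k-j}}R\in\Lambda. \tag{13}$$

In particular, $\Lambda\cap(\sigma,t_2)$ has at most $j$ points.

*Step 3: One component forces a geometric progression.* The set $\Lambda$ is finite near $at_2$, because $at_2\in(\sigma,t_2)$. If zeros of $F$ decreased to $t_2$, Lemma 3(a) and (b) would give points of $\Lambda$ decreasing to $at_2$. Hence $t_2$ is the left endpoint of another component $(t_2,t_3)$. The two components have different slopes. By (13), they come from different gaps, so $t_2\in\Lambda$.

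Repeating the argument gives adjacent components $(t_n,t_{n+1})$, $n\ge1$, with slopes $\sigma_n\in\Lambda$ and with $t_n\in\Lambda$ for $n\ge2$. Let

$$e_n=\#\big(\Lambda\cap(\sigma_n,t_{n+1})\big)\le j.$$

This bound forces $t_n\to\infty$, since $\sigma_n\le at_{n+1}$. For $n\ge2$,

$$e_n-e_{n-1}=1-\#\big(\Lambda\cap(\sigma_{n-1},\sigma_n]\big)\le0. \tag{14}$$

Since $\sigma_{n-1}<at_n<\sigma_n$, the inequality is strict whenever $at_n\in\Lambda$. This can happen for only finitely many $n$.

Call $t_n$ *simple* if a neighborhood of it contains exactly one point of $R^{-1}\operatorname{supp}\mu$ for all large $R$. Mass points above $A$ are critical points of $f$. By Lemma 2, $t_n$ is therefore simple whenever $n\ge2$ and $at_n\notin\Lambda$.

For large $n$, all points of $\Lambda\cap[\sigma_n,t_n]$ are thus simple, and (13) gives $e_n=j$. As $e_n$ is non-increasing and at most $j$, it equals $j$ for every $n\ge1$. So (14) is never strict, and every $t_n$ with $n\ge2$ is simple. If $k$ is the gap index of $(t_1,t_2)$, it follows that $x_{k+n-1}/R\to t_n$ for $n\ge2$. Equation (13) now reads

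$$t_n=\frac a2\,(t_{n+j}+t_{n+j+1}),\qquad n\ge2.$$

The characteristic equation of this recurrence is (7). Its only positive root, $\rho_j$, is simple. Every other root has modulus larger than $\rho_j$, by the triangle inequality. The generating function of $(t_{n+2})_{n\ge0}$ is a proper rational function with positive Taylor coefficients, and its poles are among the reciprocals of these roots. By Pringsheim's theorem, its radius of convergence is itself a pole, and so equals $1/\rho_j$. The other reciprocals lie inside the disc of convergence and cannot be poles. Hence $t_n=t_2\rho_j^{\,n-2}$ for $n\ge2$.

*Step 4: Propagation to all large $k$.* Let $h_k=x_{k+1}^{-2}\max_{[x_k,x_{k+1}]}f$. By Step 1 and Lemma 3(c), $\limsup h_k>0$. Consider any sequence of indices along which $h_k$ stays bounded away from zero. Step 3 applies to each scaling limit with $R=x_{k+1}$ and shows that, along this sequence,

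$$\frac{x_{k+2}}{x_{k+1}}\to\rho_j,\qquad h_{k+1}\to h_*:=\frac{a(\rho_j-1)^2}{8\rho_j^2}.$$

Fix $0<\delta<\min\{h_*,\limsup h_k\}$. For large $k$, the inequality $h_k\ge\delta$ then implies $h_{k+1}\ge\delta$. Thus $h_k\ge\delta$ for all large $k$, which proves the first limit in (8).

For $R=x_k$, the chord over $(1,\rho_j)$ has intercept $-a\rho_j/2$. By (12),

$$x_k^{-2}\big(\ln w_{k-j}-x_{k-j}^2/2\big)\to-a\rho_j/2,$$

which is the second limit in (8). The converse statement is proved in Appendix C. ∎

## IV. The Half-Duplex Relay Channel

### A. The Optimal Relay Input

Let $\lambda$ be the multiplier of $\mu^*$. Since $\mu^*$ is discrete and symmetric with infinite support, case 3 of Theorem 1 applies and $\lambda<1/2$. Define

$$\rho=\frac{1+2\lambda}{1-2\lambda},\qquad \zeta=\Phi^{-1}\Big(\frac12-\lambda\Big),\qquad \beta=2\zeta+\Big(\rho-\frac1\rho\Big)\varphi(\zeta).$$

**Theorem 2.** Fix $S_1,S>0$. The optimal relay input has mass $q$ at zero and mass $w_k$ at each of $\pm x_k$, $k\ge1$, where $x_{k+1}-\rho x_k\to\beta$. For some $\alpha>0$,

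$$x_k=\alpha\rho^k-\frac{\beta}{\rho-1}+o(1),\qquad \ln w_k=-\lambda x_k^2+O(x_k). \tag{15}$$

*Proof:* Lemma 4 gives $\min I_k\ge k$, so $j=0$ in the proof of Theorem 1. Hence $x_{k+1}/x_k\to\rho_0=\rho$.

Put $\Delta_k=x_k-x_{k-1}$ and $L_k(y)=c_0+\ln w_k+x_ky-x_k^2/2$. Define $z_k$ by

$$L_k(y)-L_{k-1}(y)=\Delta_k(y-x_k+z_k).$$

For $R=x_k$, the limit $\psi$ has slope $1/\rho$ on $(1/\rho,1)$ and slope $1$ on $(1,\rho)$. Fix a small $\eta>0$. By Lemma 3(b), the conditional law of $X$ concentrates on $x_{k-1}$ at $Y=(1-\eta)x_k$, and on $x_k$ at $Y=(1+\eta)x_k$. This law is stochastically increasing in $Y$. Between the two output values, it therefore gives probability $1-o(1)$ to $\{x_{k-1},x_k\}$, and so $\Psi=\max\{L_{k-1},L_k\}+O(1)$ there. Elsewhere both sides are $O(x_k^2+y^2)$.

Let $G(z)=\mathbb E(z+N)^+=z\Phi(z)+\varphi(z)$. For each fixed $u$, we obtain

$$f(x_k+u)=L_{k-1}(x_k+u)+\Delta_kG(z_k+u)-\frac a2(x_k+u)^2+O(1). \tag{16}$$

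Now $f(x_k+u)\ge f(x_k)$, and $(ax_k-x_{k-1})/\Delta_k\to a/2$. Hence

$$\liminf_{k\to\infty}\,[G(z_k+u)-G(z_k)]\ge au/2\qquad\text{for every }u.$$

As $G'=\Phi$, this forces $z_k\to\Phi^{-1}(a/2)=\zeta$.

Next, use (16) with $u=0$ at the zeros $x_k$ and $x_{k+1}$ of $f$. This gives

$$L_k(x_k)=\tfrac a2x_k^2-\Delta_k\big(G(z_k)-z_k\big)+O(1),$$

$$L_k(x_{k+1})=\tfrac a2x_{k+1}^2-\Delta_{k+1}G(z_{k+1})+O(1).$$

The first equation yields the estimate for $\ln w_k$. Subtracting it from the second and dividing by $\Delta_{k+1}$ yields

$$x_k=\frac a2(x_k+x_{k+1})-G(\zeta)+\frac{G(\zeta)-\zeta}{\rho}+o(1).$$

Since $2/a=1+\rho$ and $\Phi(\zeta)=a/2$, this is (1). Summing the errors in (1) against the weights $\rho^{-k}$ gives the expansion of $x_k$ in (15). Finally, $\alpha>0$ because $x_k\to\infty$. ∎

### B. Finite Relay Constellations

**Theorem 3.** Fix $S_1,S>0$, and let $\lambda,\rho,\alpha$ be as in Theorem 2. As $M\to\infty$,

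$$\ln\frac1{C-C_M}=(1+o(1))\,\lambda\alpha^2\rho^{\,2\lfloor M/2\rfloor+2}. \tag{17}$$

Hence the smallest $M$ with $C-C_M\le\epsilon$ is $\ln\ln(1/\epsilon)/\ln\rho+O(1)$ as $\epsilon\to0$.

*Proof:* Put $K=\lfloor M/2\rfloor$. By (15), the right-hand side of (17) is $(1+o(1))\lambda x_{K+1}^2$.

*Achievability.* Let $X\sim\mu^*$, let $U=\mathbf 1\{|X|>x_K\}$, and let $\tilde\mu$ be the law of $(1-U)X$. This law has $2K$ non-zero points and mass at least $q$ at zero. It is feasible in (2) as soon as $x_{K+1}^2\ge S$. Concavity gives $I(\tilde\mu)\ge\Pr\{U=0\}\,I(X;Y\mid U=0)$. The mutual information of any input is at most half its second moment. Therefore

$$I(\mu^*)\le H(U)+I(X;Y\mid U)\le I(\tilde\mu)+H(U)+\tfrac12\mathbb E[X^2U].$$

By (15), the last two terms add up to $\exp(-\lambda x_{K+1}^2+O(x_{K+1}))$.

*Converse.* Fix $\eta>0$ and let $\epsilon=\exp(-(1+\eta)\lambda x_{K+1}^2)$. Suppose that, for infinitely many $K$, some feasible law $\tilde\mu$ with at most $2K+1$ non-zero points achieves at least $C-\epsilon$ in (2). Its mass $\tilde q$ at zero is at least $q-\epsilon/C_1$. By symmetry and continuity, $f\ge0$ on the whole line. Hence (4) gives

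$$D(\tilde p\|p)\le\epsilon+(\lambda S+f(0))(q-\tilde q)\lesssim\epsilon.$$

Choose $1<r<\min\{\rho,\sqrt{1+\eta}\}$. Lemma 3(a) and symmetry give $p(y)\ge\exp(-\lambda y^2-o(y^2))$. Since $\int(\sqrt{\tilde p}-\sqrt p)^2\le D(\tilde p\|p)$, it follows that

$$\int_{|y|\le rx_{K+1}}\Big(\sqrt{\tilde p/p}-1\Big)^2\,\mathrm dy\to0. \tag{18}$$

We claim that $\tilde\mu$ has a mass point at $(1+o(1))x_k$, uniformly in $1\le k\le K+1$. It suffices to check this for constant $k$ and for $k=k(K)\to\infty$.

For constant $k$, note that $\tilde p\to p$ in $L^1$. Comparing characteristic functions shows that $\tilde\mu\to\mu^*$ weakly, which gives the claim.

For $k\to\infty$, take $R=x_k$ and consider the convex function $\tilde\Psi=\Psi+\ln(\tilde p/p)$. By (18), $R^{-2}\tilde\Psi(Rt)\to\psi(t)$ in measure on $(1,r)$, and hence pointwise there by convexity. The slope of $\psi$ on this interval is $1$. The Chernoff bound in the proof of Lemma 3(b), applied to $\tilde\mu$, now gives a mass point at $(1+o(1))x_k$.

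The same holds for $-x_k$. Since $\inf_kx_{k+1}/x_k>1$, these $2K+2$ points are distinct and non-zero for large $K$. This is a contradiction. ∎

**Remark 1.** Conventional relaying has rate $C_1C_2/(C_1+C_2)$, where $C_2=\frac12\ln(1+S)$ [1]. The best input with $M$ points falls short of $C_2$ by $e^{-\Theta(M)}$ [13]. Conventional relaying thus needs $\Theta(\ln(1/\epsilon))$ relay symbols to come within $\epsilon$ of its own limit, whereas Theorem 3 needs only $\Theta(\ln\ln(1/\epsilon))$ to come within $\epsilon$ of the capacity.

## V. Examples

### A. High SNR and the Gap Around Zero

At high SNR, the ratio $\rho$ becomes explicit, and so does the gap around zero observed in [1].

**Proposition 1.** Let $S\to\infty$, with $S_1$ varying so that $q$ stays in a compact subset of $(0,1)$. Then

$$\rho=1+\frac{2+o(1)}{S},\qquad x_1=(1+o(1))\sqrt{\ln S}.$$

The assumption holds for $S_1=S$, where $(1-q)C_2\le J(q)\le(1-q)C_2+\ln2$ gives $q\to1/2$.

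*Proof:* Let $H(q)$ be the binary entropy. Conditioning on whether $X=0$ gives $I(\mu^*)\le H(q)+(1-q)C_2$. For fixed $t>0$, let $\tilde\mu=q\delta_0+(1-q)\mathcal N(0,tS)$. Under $\tilde\mu$, the test $|Y|>S^{1/4}$ detects $X\ne0$ with vanishing error. Hence

$$I(\tilde\mu)=H(q)+\tfrac{1-q}{2}\ln(tS)+o(1).$$

By (4), $\frac12\ln t+o(1)\le\lambda S(t-1)$. Letting $t$ approach $1$ from both sides shows that $\lambda S\to1/2$, which gives the expansion of $\rho$. The case $t=1$ also shows that $I(\mu^*)=\frac{1-q}2\ln S+O(1)$.

Since $p\ge q\varphi$, we have $0\le d(x)\le x^2/2+\ln(1/q)$. The identity

$$I(\mu^*)=q\,d(0)+(1-q)(c_1+\lambda S)$$

then gives $c_1=\frac12\ln S+O(1)$. From $d(x_1)\ge c_1$ we obtain $x_1^2\ge\ln S-O(1)$.

If a unit interval $Q$ contains a non-zero mass point $x$, convexity of the divergence gives $c_1\le d(x)\le\frac12-\ln\mu^*(Q)$. Thus $\mu^*(Q)\lesssim S^{-1/2}$.

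Suppose that $x_1\ge(1+2\delta)\sqrt{\ln S}$ for some fixed $\delta>0$ and arbitrarily large $S$. Put $x=(1+\delta)\sqrt{\ln S}$. The bound on $\mu^*(Q)$ gives $p(y)\lesssim S^{-1/2-\delta^2/8}$ for $|y-x|\le\frac\delta2\sqrt{\ln S}$. As $p\le1$ everywhere,

$$d(x)\ge\big(\tfrac12+\tfrac{\delta^2}{8}-o(1)\big)\ln S.$$

This contradicts $d(x)\le c_1+\lambda x^2$. ∎

### B. Full-Duplex Relaying With Self-Interference

For a full-duplex relay with residual self-interference, the optimal source is silent whenever the relay's amplitude exceeds a threshold [16]. The first-hop rate and the source's power then depend only on the relay's law below this amplitude.

Consider a relay input that is Pareto optimal for the two link rates and has mass above the threshold. It is optimal above the threshold in the sense of Definition 1. By Theorem 1, it is Gaussian, or has one point above the threshold, or satisfies (8) for some $j$. We do not determine $j$ for that model.

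## VI. Conclusion

We have classified the tails of real AWGN inputs that are optimal above a level under a power constraint. For the two-hop HD relay channel, the mass points grow geometrically with ratio $(1+2\lambda)/(1-2\lambda)$, and finite relay constellations converge to the capacity doubly exponentially fast. Theorems 2 and 3 are asymptotic statements at fixed SNR. They do not give $\lambda$ or $\alpha$ in closed form, and they do not bound the index at which the geometric regime sets in.

## Appendix

### A. Proof of Lemma 4

Let $\varphi_t$ be the centered Gaussian density of variance $t$. On the strip $\mathbb R\times(0,2]$, define

$$U(\cdot,t)=\begin{cases}\ln\dfrac{\varphi_t*\mu}{\varphi_t*\gamma},&0<t\le1,\\[2mm] \varphi_{t-1}*\ell,&1<t\le2.\end{cases}$$

This function is continuous, with $U(\cdot,1)=\ell$ and $U(\cdot,2)=f$. For $t>1$, it solves the heat equation. For $t\le1$, it has the same sign as the heat solution $v=\varphi_t*(\mu-\gamma)$.

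For each $i$, choose $\epsilon_i>0$ so small that the connected set

$$\Omega_i=\Big\{(x,t):0<t<\epsilon_i,\ |x-x_i|\le\tfrac12\sqrt{t\ln(1/t)}\Big\}$$

lies in $\{U>0\}$. This is possible because $\varphi_t(x-x_i)\ge(2\pi)^{-1/2}t^{-3/8}$ on $\Omega_i$, while $\varphi_t*\gamma$ is bounded. Let $D_k$ be the union of the components of $\{U>0\}$ that meet $(x_k,x_{k+1})\times\{2\}$. Define $I_k=\{i:\Omega_i\subset D_k\}$.

*The sets $D_k$ are disjoint.* Otherwise, an arc in $\{U>0\}$ would join two points of the line $t=2$ that have a zero of $f$ between them. Together with the segment between its endpoints, the arc would enclose a bounded region. The minimum principle, applied to $v$, gives $U>0$ on the part of the closed region with $t\le1$. Applied next to $U$, it gives $U>0$ on the remaining part. This contradicts the presence of the zero.

*The bound (10).* We may assume $f(z)>0$, so that $(z,2)\in D_k$. Let $W$ be a standard Brownian motion. Stop the martingale $U(z+W_r,2-r)$, $0\le r\le1$, when its argument leaves $D_k$. Since $U$ vanishes at the exit point and is positive on $D_k$,

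$$f(z)\le\mathbb E\big[\ell(z+N)\,\mathbf 1\{(z+N,1)\in D_k\}\big]. \tag{19}$$

For $(y,1)\in D_k$, the same argument for $v$ between times $1$ and $\epsilon$ gives

$$p(y)-g(y)\le\int\Big[\int\varphi_{1-\epsilon}(y-u)\,\varphi_\epsilon(u-x)\,\mathbf 1\{(u,\epsilon)\in D_k\}\,\mathrm du\Big]\mathrm d\mu(x). \tag{20}$$

The bracket is at most $\varphi(y-x)$. If $x=x_i$ with $i\notin I_k$, it tends to zero as $\epsilon\to0$. Indeed, $\Omega_i$ is then disjoint from $D_k$, and its section at time $\epsilon$ carries all but $o(1)$ of the mass of $\varphi_\epsilon(\cdot-x_i)$. By dominated convergence,

$$p(y)-g(y)\le\int_{B_k}\varphi(y-x)\,\mathrm d\mu(x),\qquad B_k=(-\infty,A]\cup\{x_i:i\in I_k\}.$$

Together with (19), this is (10). If all $I_k$ are empty, we have alternative (a).

*Ordering.* Suppose that $i\in I_{k_0}$. Then $D_{k_0}$ contains an arc that starts in $(x_{k_0},x_{k_0+1})\times\{2\}$ and ends with a vertical segment descending to $(x_i,0)$. This arc divides the strip into a left and a right part. By disjointness, every $D_k$ with $k>k_0$ lies in the right part.

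For small $\epsilon$, the section of such a $D_k$ at time $\epsilon$ is therefore contained in $(x_i,\infty)$. This has two consequences. First, every element of $I_k$ exceeds $i$. Second, the bracket in (20) tends to zero for $x\le A$, so $(-\infty,A]$ can be removed from $B_k$.

As $f$ is positive somewhere in each gap, (10) now forces $I_k\ne\emptyset$ for all $k>k_0$. Applying the first consequence to each element of each $I_k$ gives alternative (b).

*The HD input.* For $\mu=\mu^*$, index all mass points by $i\in\mathbb Z$, with $x_0=0$ and $x_{-i}=-x_i$. Define $\Omega_i$ for all of them, and define $D_0$ from the interval $(-x_1,x_1)$. Since $\mu^*$ is purely discrete, the preceding arguments give (10) with $B_k=\{x_i:i\in I_k\}$ for all $k\ge0$. The sets $I_0,I_1,\dots$ are non-empty and ordered. By symmetry, $I_0=-I_0$, so $\max I_0\ge0$. Hence $\min I_k\ge k$ for all $k\ge1$. ∎

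### B. Proof of Lemma 5

Suppose that $f(x)\le e^{-cx^2}$ for large $x$. Then Lemma 3(d) applies, and

$$\tau_*=\inf\big\{\tau>0:f(x)\gamma(x)\le e^{-x^2/(2\tau)}\text{ for all large }x\big\}$$

satisfies $\tau_*<s$. We show that any such decay rate can be improved.

Let $e(y)=(p(y)-g(y))\,\ell(y)$. This function is non-negative, analytic, and not identically zero. For $b\ge0$, define

$$\mathcal E(b)=\int e^{by}e(y)\,\mathrm dy,\qquad \mathcal L(b)=\int_A^\infty e^{bx}f(x)\gamma(x)\,\mathrm dx.$$

Completing squares in the Gaussian kernel gives the two identities

$$\mathcal E(b)=\int e^{bx+b^2/2}f(x+b)\,\mathrm d(\mu-\gamma)(x), \tag{21}$$

$$\int e^{bx}f(x)\,\mathrm d(\mu-\gamma)(x)=\int e^{by+b^2/2}\,\ell(y)\,(p-g)(y+b)\,\mathrm dy. \tag{22}$$

All integrals converge absolutely, by (9) and the finite second moment. Asymptotic statements about them refer to $b\to\infty$.

*From $f$ to $\mathcal E$.* Fix $\tau\in(\tau_*,s)$ and put $\kappa=1/\tau-1/s>0$. Then $0\le f(u)\lesssim e^{-\kappa u^2/2}$ for $u>A$, and $|f(u)|\lesssim1+u^2$ everywhere. Writing $u=x+b$ in (21), we get

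$$\mathcal E(b)\lesssim e^{Ab-b^2/2}+\int\exp\Big(bu-\frac{b^2}2-\frac{\kappa u^2}2\Big)\mathrm d\mu(x). \tag{23}$$

If $\tau<a$, then $\kappa>1$ and (23) is at most $e^{-cb^2}$. This is impossible, since $\mathcal E(b)\ge e^{-b}\int_{-1}^1e(y)\,\mathrm dy$. Hence $\tau_*\ge a$.

We now sum (23) over unit intervals. We use (9) for $x\ge0$, and the fact that $\mu$ has total mass one for $x<0$. The resulting exponent,

$$bu-\frac{b^2}2-\frac{\kappa u^2}2-\frac{((u-b)^+)^2}{2s},$$

is concave in $u$ and is maximized at $u=\tau b/a\ge b$. Therefore

$$\mathcal E(b)\le e^{Tb^2/2+o(b^2)},\qquad T=\frac{\tau-a}{a^2}\in\Big(0,\frac1{1-a}\Big). \tag{24}$$

*From $\mathcal E$ to $\mathcal L$.* Since $f=0$ on the support above $A$, the left-hand side of (22) equals $-\mathcal L(b)+O(e^{Ab})$. On the right-hand side, the range $y<-b$ contributes $O(1)$. So does the range $y>Bb$ for a large constant $B$, because $p(y)+g(y)\le e^{-\lambda y^2+o(y^2)}$ at $+\infty$.

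For the remaining range, let $m=(p-g)/\ell$ be the logarithmic mean of $p$ and $g$. Then

$$|\ell|=\sqrt{e/m},\qquad |p-g|=\sqrt{em},\qquad \frac{g}{1+|\ell|}\le m\le\max\{p,g\}.$$

Uniformly for $-b\le y\le Bb$, these bounds give

$$\sqrt{m(y+b)/m(y)}\le e^{-\lambda b(y+b/2)+o(b^2)}.$$

With $\theta=1-\lambda=(1+a)/2$, we conclude that

$$\mathcal L(b)\lesssim e^{Ab}+e^{o(b^2)}\int\sqrt{e(y)\,e(y+b)}\;e^{\theta b(y+b/2)}\,\mathrm dy.$$

For $0\le\delta\le\theta$, the Cauchy–Schwarz inequality bounds the last integral by

$$e^{-\delta b^2/2}\sqrt{\mathcal E((\theta-\delta)b)\,\mathcal E((\theta+\delta)b)}.$$

By (24), it follows that

$$\mathcal L(b)\le e^{H^+b^2/2+o(b^2)},\qquad H=T(\theta^2+\delta^2)-\delta,\quad H^+=\max\{H,0\}. \tag{25}$$

*From $\mathcal L$ back to $f$.* Let $H'>H^+$. Taking $b=x/H'$ in (25) gives $\int_x^{x+1}f\gamma\le e^{-x^2/(2H')}$ for large $x$. We convert this to a pointwise bound.

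With $\mathrm{He}_n$ the $n$-th Hermite polynomial,

$$|f^{(n)}(x)|=|\mathbb E[\mathrm{He}_n(N)\,\ell(x+N)]|\lesssim(1+x^2)\sqrt{n!},$$

uniformly in $n$. On $[x,x+1]$, the function $f$ therefore differs from its Taylor polynomial $Q$ of degree $n-1$ by $O((1+x^2)/\sqrt{n!})$. Expansion in Legendre polynomials gives $\max|Q|\le n^2\int|Q|$ on this interval. For $n=\lceil x^2\rceil$, the Taylor error decays faster than every Gaussian. Hence $f(x)\gamma(x)\le e^{-x^2/(2H')+o(x^2)}$, and so $\tau_*\le H^+$.

*The contradiction.* If $2T\theta\le1$, the choice $\delta=\theta$ gives $H\le0$, contrary to $\tau_*\ge a$. Thus we may take $\delta=1/(2T)$, which gives $H=T\theta^2-1/(4T)>0$. Using $\tau=a^2T+a$, we find

$$\tau-\tau_*\ge\tau-H=\frac{\big(1-(1-a)T\big)\big(1+(1+3a)T\big)}{4T}\ge\frac{1-(1-a)T}{4}.$$

Let $\tau\downarrow\tau_*$. The left-hand side tends to zero. The right-hand side has a positive limit, because $\tau_*<s$. ∎

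### C. Proof That Every Ratio Occurs

Fix $\lambda\in(0,1/2)$ and $j\ge0$, and write $\rho=\rho_j$. Choose $Z$ with $\Phi(-Z)<1/(1+\rho)<\Phi(Z)$. We will choose a constant $B$ and then a large $R$.

For parameters $(u_i,z_i)\in[-B,B]\times[-Z,Z]$, $i\ge1$, put

$$x_0=R,\qquad x_i=R\rho^i+u_i,\qquad \Delta_i=x_i-x_{i-1}.$$

Choose weights $w_i$ so that the lines $L_i(y)=\ln w_i+x_iy-x_i^2/2$ satisfy

$$L_i(y)-L_{i-1}(y)=\Delta_i(y-x_{i+j}+z_i).$$

Then $\ln(w_i/w_{i-1})\le-cx_i^2$, so the weights can be normalized to a law $\mu$ with finite second moment. Scale $g$ so that $c_0=0$. By the uniform decay of the weights, each $f(x_k)$ and $f'(x_k)$ is continuous in the parameters for the product topology.

The slopes and crossing points of the lines increase geometrically. Hence $\Psi=\max_iL_i+O(1)$ uniformly, and, with $G(z)=\mathbb E(z+N)^+$,

$$f(x)=L_0(x)+\sum_{i\ge1}\Delta_iG(x-x_{i+j}+z_i)-\frac{ax^2}2+O(1). \tag{26}$$

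Let $i\ge1$ and $k=i+j$. For $|u|\le1$, (26) gives

$$\frac{\mathbb E\Psi(x_k+u+N)-L_{i-1}(x_k+u)}{\Delta_i}=G(z_i+u)+o(1)$$

as $R\to\infty$, uniformly in $i$ and the parameters. The left-hand side is convex in $u$, so its derivative at $u=0$ is $\Phi(z_i)+o(1)$. By (7), $(ax_k-x_{i-1})/\Delta_i=1/(1+\rho)+o(1)$. Therefore

$$\frac{f'(x_k)}{\Delta_i}=\Phi(z_i)-\frac1{1+\rho}+o(1). \tag{27}$$

On $[x_k,x_{k+1}]$, (26) gives $f(x)=L_i(x)-ax^2/2+O(x_k)$. Once $R$ is large, the implied constant does not depend on $B$. Using (7) again,

$$\frac{f(x_{k+1})-f(x_k)}{x_{k+1}-x_k}=u_i-\frac a2(u_k+u_{k+1})+O(1). \tag{28}$$

Choose $B$ so that $(1-a)B$ exceeds the error in (28), and then take $R$ large. The expression in (27) has the sign of $z_i$ when $z_i=\pm Z$. The expression in (28) has the sign of $u_i$ when $u_i=\pm B$. Set the parameters with $i>n$ to zero. By the Poincaré–Miranda theorem, the remaining ones can be chosen so that both expressions vanish for all $i\le n$. By compactness, some choice makes them vanish for all $i$.

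After rescaling $g$, we thus have $f(x_k)=f'(x_k)=0$ for all $k>j$. On $[x_k,x_{k+1}]$, it follows that

$$f(x)=\frac a2(x-x_k)(x_{k+1}-x)+O(x_k).$$

This is positive except possibly within a bounded distance of the endpoints. Near the endpoints, the distance from $ax$ to the support is at least $cx_k\ge3$, so Lemma 2 gives $f\ge0$ there as well. Hence (5) holds with $A=x_{j+1}$. By Lemma 1, $\mu$ is optimal above $A$ with multiplier $\lambda$, and its ratio is $\rho_j$ by construction. ∎
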